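\documentclass[10pt]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\OPT}{C_{OPT}}
\newcommand{\ALG}{C_{ALG}}
\begin{document}
\title{Semi-online Scheduling with Lookahead:\\ A Correction with Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Dwibedy and Mohanty claim that seeing one future job lowers the competitive ratio of makespan scheduling to $\frac43$ on two identical machines and to $\frac{16}{11}$ on three. Both upper bounds are false, so their main result cannot be proved as stated. A short padding argument shows that, for every fixed $k$, the optimal deterministic ratios with $k$-lookahead are $\frac32$ and $\frac53$. This also proves and strengthens their lower bounds of $\frac43$ and $\frac{15}{11}$. We then repair the result in a stronger model, where only jobs at least as long as the current one count towards the lookahead. There the optimal deterministic ratio is $\frac43$ on two machines for every fixed $k\ge1$, and $\frac{15}{11}$ on three machines for every fixed $k\ge4$. The same holds in the original model if jobs arrive in non-decreasing order of length.
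\end{abstract}
\keywords{Competitive Ratio, Counterexample, Identical Machines, Lookahead, Makespan.}

\section{Introduction}
In makespan scheduling, $n$ jobs are distributed over $m$ identical machines so that the largest load is as small as possible. An online algorithm must place each job for good before it learns the next one. An algorithm with $k$-lookahead is bound by the same rule, but it also sees the lengths of the next $k$ jobs. This paper determines what that information is worth on two and three machines.

\smallskip\noindent\textbf{Competitive Analysis.}
Write $\ALG$ for the makespan of an algorithm $ALG$ on a list and $\OPT$ for the optimal makespan. We call $ALG$ \emph{$c$-competitive} if $\ALG\le c\,\OPT+b$ on all lists, for some constant $b$. The infimum of such $c$ is its \emph{competitive ratio (CR)}. All algorithms here are deterministic. Our lower bounds allow any $b$, and our upper bounds for two and three machines have $b=0$.

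\smallskip\noindent\textbf{Related Work.}
Graham \cite{Graham} showed that List Scheduling (LS), which always picks a least loaded machine, is $(2-\frac1m)$-competitive. Faigle et al.\ \cite{FKT} proved that no online algorithm does better for $m=2,3$. Smaller ratios are possible when jobs can wait in a buffer. Kellerer et al.\ \cite{KKST} and Zhang \cite{Zhang} obtained the optimal ratio $\frac43$ for two machines with a buffer. Englert et al.\ \cite{EOW} found the optimal ratio for every $m$, which is $\frac{15}{11}$ for $m=3$, and Lan et al.\ \cite{Lan} reduced the buffer for that case from nine jobs to six. He and Zhang \cite{HZ} obtained $\frac43$ on two machines when the largest length is known in advance. For paging, Albers \cite{Albers} introduced \emph{strong lookahead}, in which repeated requests do not use up the window.

\smallskip\noindent\textbf{Research Motivation.}
The main result of Dwibedy and Mohanty \cite{DM} concerns lookahead without a buffer. It consists of four claims.
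\begin{description}
\item[(L2)] On two machines with $k$-lookahead, every algorithm has $\ALG\ge\frac43\OPT$ on some list \cite[Theorem 1]{DM}.
\item[(U2)] Their $1$-lookahead algorithm 2-$LA_1$ is $\frac43$-competitive \cite[Theorem 3]{DM}.
\item[(L3)] On three machines with $1$-lookahead, every algorithm has $\ALG\ge\frac{15}{11}\OPT$ on some list \cite[Theorem 4]{DM}.
\item[(U3)] Their $1$-lookahead algorithm 3-$LA_1$ is $\frac{16}{11}$-competitive. (This is the value in their abstract; their Theorem 5 prints $\frac{15}{11}$.)
\end{description}
Our aim was a simpler proof of all four. That is impossible, because \emph{(U2) and (U3) are false}, and no other algorithm attains these bounds either. We know of no earlier correction.

\smallskip\noindent\textbf{Our Contribution.}
We refute each of (U2) and (U3) with a list of four jobs. We then prove the tight ratios below, for fixed $k$.
\begin{center}
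\renewcommand{\arraystretch}{1.3}\setlength{\tabcolsep}{7pt}
\begin{tabular}{c|l|l}
 & $k$-lookahead, as in \cite{DM} & strong $k$-lookahead (Section 2.2)\\ \hline
$m=2$ & $\frac32$ for $k\ge1$ (Theorem 1) & $\frac43$ for $k\ge1$ (Theorems 2, 3)\\
$m=3$ & $\frac53$ for $k\ge1$ (Theorem 4) & $\frac{15}{11}$ for $k\ge4$ (Theorems 5, 6)
\end{tabular}
\end{center}
Theorems 1 and 4 take a few lines each and imply (L2) and (L3) at full strength. The other theorems recover the intended upper bounds at the price of a stronger model and, for three machines, of $k=4$ in place of $k=1$.

All proofs are given in full, but their ingredients are known. Theorems 1 and 4 pad the sequences of \cite{FKT} with negligible jobs. Padding is folklore, and we recall it being remarked on for this very problem in \cite{EOW}. It is also observed in \cite{DM} that jobs of length zero would lead to the bound $\frac32$. Our two-machine algorithm combines the threshold test of \cite{KKST,DM} with the switch to LS after a largest job used in \cite{HZ}. The proportions $5:4:2$, the setting aside of the largest jobs, the averaging argument in Section 4.2, and the adversaries of Theorems 2 and 5 are adapted from the buffer results \cite{EOW,KKST}.

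\section{Preliminaries}
\subsection{The Scheduling Problem ($P_m\,||\,C_{max}$)}
A list consists of $n>m$ jobs $J_1,\dots,J_n$ with positive lengths $p_1,\dots,p_n$. Their sum is $T$ and their maximum is $p_{max}$. The \emph{load} $l_j$ of machine $M_j$ is the total length assigned to it. A job \emph{finishes} at the load its machine has just after receiving it.

\begin{lemma}[Graham \cite{Graham}]
We have $T\le m\,\OPT$ and $p_{max}\le\OPT$. If a job of length $p$ is added to a least loaded machine in a schedule of some of the other jobs, that machine reaches a load of at most $\frac{T-p}{m}+p$. In particular, LS is $(2-\frac1m)$-competitive.
\end{lemma}
\begin{proof}
The optimal makespan is at least the average load and at least the length of any job. The other jobs have total length $T-p$, so some machine carries at most $\frac{T-p}{m}$ of them. Finally, $\frac Tm+(1-\frac1m)p\le(2-\frac1m)\OPT$. \qed
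\end{proof}

\subsection{Two Semi-online Models with Lookahead}
In both models $k\ge1$ is a constant, $n$ is not announced, and $J_i$ must be assigned irrevocably when it arrives.

\smallskip\noindent\textbf{$k$-lookahead ($LA_k$).}
This is the model of \cite{DM}. When $J_i$ arrives, the algorithm sees the list up to and including $J_{i+k}$.

\smallskip\noindent\textbf{Strong $k$-lookahead ($SLA_k$).}
When $J_i$ arrives, the algorithm sees the list up to and including the $k$-th later job \emph{of length at least $p_i$}. This window may contain any number of shorter jobs. We borrow the name from \cite{Albers}.

\smallskip
In either model, if the job that would close the window does not exist, the algorithm sees the whole list and knows that it does. The two models coincide on \emph{non-decreasing lists}, those with $p_1\le\dots\le p_n$.

\smallskip\noindent\textbf{Padding under $LA_k$.}
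Let the \emph{block} $B(x)$ be one job of length $x$, its \emph{head}, followed by $k$ jobs of length $1$. While placing a head, an $LA_k$ algorithm sees nothing beyond that block. Hence \emph{an adversary may choose each block after seeing where the previous heads went}.

\section{Competitive Analysis on $2$ Identical Machines ($P_2\,|\,LA_k\,|\,C_{max}$ and $P_2\,|\,SLA_k\,|\,C_{max}$)}
Algorithm 2-$LA_1$ of \cite{DM} gives the last job to a least loaded machine. Any other job $J_i$ goes to $M_1$ if $l_1+p_i\le\frac23(l_1+l_2+p_i+p_{i+1})$, and to $M_2$ otherwise.

\smallskip\noindent\textbf{Counterexample to (U2).}
Take the list $\langle3,1,2,7\rangle$. The first job goes to $M_2$, since $3>\frac23\cdot4$. The next two go to $M_1$, since $1\le\frac23\cdot6$ and $3\le\frac23\cdot13$. Both loads are now $3$, so the makespan is $10$. But $\OPT=7$, and $\frac{10}7>\frac43$.

The proof in \cite{DM} asserts that if the last job is longer than all the others together, then all the others are placed on $M_1$. This list shows that the assertion fails.

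\subsection{Lower Bound Results}
\begin{theorem}
For every fixed $k\ge1$, the optimal CR for $P_2\,|\,LA_k\,|\,C_{max}$ is $\frac32$.
\end{theorem}
\begin{proof}
LS attains $\frac32$ by Lemma 1. For the lower bound, fix an algorithm and a positive integer $N$. The list has three blocks, so $n=3(k+1)$. It begins with $B(N),B(N)$.
\begin{itemize}
\item If the two heads share a machine, end with $B(1)$. Then $\ALG\ge2N$ and $\OPT\le N+n$.
\item Otherwise, end with $B(2N)$. Then $\ALG\ge3N$ and $\OPT\le2N+n$.
\end{itemize}
In both cases $\ALG\ge\frac32(\OPT-n)$ and $\OPT\ge N$. Let $N\to\infty$. \qed
\end{proof}
With $N=10n$ the proof gives $\ALG\ge\frac{27}{20}\OPT>\frac43\OPT$, which proves (L2). The number of jobs is the same in both cases, so announcing it would not help the algorithm.

\begin{theorem}
For every fixed $k\ge1$, no algorithm for $P_2\,|\,SLA_k\,|\,C_{max}$ has a CR below $\frac43$, even on non-decreasing lists.
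\end{theorem}
\begin{proof}
Begin with $N+k$ unit jobs, where $N$ is even. The first $N$ are placed without knowledge of what follows these $N+k$ jobs. Let $l_1\ge l_2$ be the loads they produce.
\begin{itemize}
\item If $l_1\ge\frac23N$, end the list. Then $\ALG\ge\frac23N$ and $\OPT\le\frac N2+k$.
\item Otherwise $l_2>\frac13N$. Append a job of length $N$. Then $\ALG\ge\frac43N$ and $\OPT\le N+k$.
\end{itemize}
In both cases $\ALG\ge\frac43(\OPT-k)$ and $\OPT\ge\frac N2$. Let $N\to\infty$. \qed
\end{proof}

\subsection{An Optimal Algorithm with Strong $1$-lookahead: 2-$SLA_1$}
The test in 2-$LA_1$ can go wrong when $p_{i+1}<p_i$. We repair it by looking past the shorter jobs.

Call the first job after $J_i$ of length at least $p_i$ the \emph{successor} of $J_i$, and let $q_i$ be its length. Let $J_t$ be the last job of length $p_{max}$. It is the first job without a successor, so an $SLA_1$ algorithm recognizes it on arrival.

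\medskip\noindent\textbf{Algorithm 2-$SLA_1$.}
\begin{enumerate}
\item For $i<t$, let $W_i=l_1+l_2+p_i+q_i$, using the current loads. Put $J_i$ on $M_1$ if $l_1+p_i\le\frac23W_i$, and on $M_2$ otherwise.
\item For $i\ge t$, put $J_i$ on a least loaded machine.
\end{enumerate}

\subsection{Upper Bound Result}
\begin{theorem}
On every instance of $P_2\,|\,SLA_1\,|\,C_{max}$, algorithm 2-$SLA_1$ has makespan at most $\frac43\OPT$.
\end{theorem}
\begin{proof}
We bound the time $F$ at which each job finishes. Note that $W_i\le T$ and $\frac23T\le\frac43\OPT$.

\smallskip\noindent\textbf{Case 1: a job $J_i$ with $i<t$.}
If it goes to $M_1$, then $F\le\frac23T$. If it goes to $M_2$, the failed test gives
\begin{equation}\label{fail}
l_2+p_i\le l_2+q_i<\tfrac13W_i,
\end{equation}
where $l_2$ is the load before $J_i$. Thus $F<\frac13T$.

\smallskip\noindent\textbf{Case 2: the job $J_t$.}
If $M_2$ is empty, then $F=p_t\le\OPT$. Otherwise, let $J_i$ be the latest job put on $M_2$. In the notation of \eqref{fail}, $F\le l_2+p_i+p_t$. If $J_t$ is the successor of $J_i$, then $p_t=q_i$ and $F\le2(l_2+q_i)<\frac23T$. If it is not, then $W_i\le T-p_t$, and so
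\[F<\tfrac13(T-p_t)+p_t=\tfrac13T+\tfrac23p_t\le\tfrac43\OPT.\]

\noindent\textbf{Case 3: a job $J_i$ with $i>t$.}
It finishes no later than it would on the machine without $J_t$, so $F\le T-p_t$. Lemma 1 gives $2F\le T+p_i\le T+p_t$. Adding the two bounds yields $3F\le2T$. \qed
\end{proof}

On a non-decreasing list, $t=n$ and $q_i=p_{i+1}$, so 2-$SLA_1$ is exactly 2-$LA_1$. Theorems 2 and 3 therefore give a correct form of (U2) in the original model.

\begin{corollary}
On non-decreasing lists, 2-$LA_1$ is $\frac43$-competitive, and no algorithm with a fixed lookahead has a smaller CR.
\end{corollary}

\section{Competitive Analysis on $3$ Identical Machines ($P_3\,|\,LA_k\,|\,C_{max}$ and $P_3\,|\,SLA_k\,|\,C_{max}$)}
For $i<n$, let $W=p_1+\dots+p_{i+1}$. Algorithm 3-$LA_1$ of \cite{DM} puts $J_i$ on $M_1$ if $l_1+p_i\le\frac{16}{33}W$. Failing that, it uses $M_2$ if $l_2+p_i\le\frac{15}{33}W$, and $M_3$ otherwise.

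\smallskip\noindent\textbf{Counterexample to (U3).}
Take the list $\langle11,1,11,1\rangle$. The first job goes to $M_3$ and the second to $M_1$. For the third job, $W=24$. Since $12>\frac{16}{33}\cdot24$ and $11>\frac{15}{33}\cdot24$, it also goes to $M_3$. The makespan is $22$, while $\OPT=11$.

\subsection{Lower Bound Results}
\begin{theorem}
For every fixed $k\ge1$, the optimal CR for $P_3\,|\,LA_k\,|\,C_{max}$ is $\frac53$.
\end{theorem}
\begin{proof}
LS attains $\frac53$ by Lemma 1. For the lower bound we use seven blocks, so $n=7(k+1)$. Begin with three copies of $B(N)$.
\begin{itemize}
\item If two heads share a machine, end with four copies of $B(1)$. Then $\ALG\ge2N$ and $\OPT\le N+n$.
\item Otherwise, continue with three copies of $B(3N)$. If two of the new heads share a machine, end with $B(1)$. Then $\ALG\ge7N$ and $\OPT\le4N+n$.
\item Otherwise, every load is at least $4N$. End with $B(6N)$, so that $\ALG\ge10N$. Grouping the heads as $(6N)$, $(3N,3N)$, $(3N,N,N,N)$ shows that $\OPT\le6N+n$.
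\end{itemize}
In all cases $\ALG\ge\frac53(\OPT-n)$ and $\OPT\ge N$. Let $N\to\infty$. \qed
\end{proof}
With $N=10n$ the proof gives $\ALG\ge\frac32\OPT$, which proves (L3). Again, announcing $n$ would not help.

\begin{theorem}
For every fixed $k\ge1$, no algorithm for $P_3\,|\,SLA_k\,|\,C_{max}$ has a CR below $\frac{15}{11}$, even on non-decreasing lists.
\end{theorem}
\begin{proof}
As in Theorem 2, begin with $N+k$ unit jobs, now with $N$ a multiple of $6$. Let $l_1\ge l_2\ge l_3$ be the loads produced by the first $N$.
\begin{itemize}
\item If $l_1\ge\frac5{11}N$, end the list. Then $\ALG\ge\frac5{11}N$ and $\OPT\le\frac N3+k$.
\item Otherwise, if $l_2\ge\frac4{11}N$, append two jobs of length $N$. Then $\ALG\ge\min\{2N,\,l_2+N\}\ge\frac{15}{11}N$ and $\OPT\le N+k$.
\item Otherwise $l_3>\frac2{11}N$. Append one job of length $\frac N2$. Then $\ALG\ge\frac{15}{22}N$ and $\OPT\le\frac N2+k$.
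\end{itemize}
In all cases $\ALG\ge\frac{15}{11}(\OPT-k)$ and $\OPT\ge\frac N3$. Let $N\to\infty$. \qed
\end{proof}

\subsection{An Optimal Algorithm with Strong $4$-lookahead: 3-$SLA_4$}
Rank the jobs of the list by length, with the later job winning a tie. Call the four highest \emph{large} and the others \emph{small}. We denote the large jobs, and also their lengths, by $x_1\ge x_2\ge x_3\ge x_4$.

When a job arrives, an $SLA_4$ algorithm either sees four later jobs that outrank it or sees the whole list. So it can always tell whether the job is small, and it knows the whole list whenever it has to place a large job.

\medskip\noindent\textbf{Algorithm 3-$SLA_4$.}
Let $s_j$ be the total length of the small jobs currently on $M_j$.
\begin{enumerate}
\item For a small job of length $p$, let $S=s_1+s_2+s_3+p$. Put the job on the first machine whose test holds:
\begin{align*}
M_1:&\quad 11(s_1+p)\le5S+8p,\\
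M_2:&\quad 11(s_2+p)\le4S+8p,\\
M_3:&\quad 11(s_3+p)\le2S+6p.
\end{align*}
\item Put $x_1$ on $M_3$, $x_2$ on $M_2$, and $x_3$ on $M_1$, each when it arrives.
\item Put $x_4$ on a machine that is least loaded in the schedule of the other $n-1$ jobs given by rules 1 and 2.
\end{enumerate}
In rule 1, the left sides and the right sides both sum to $11S+22p$, so some test holds. Rule 3 can be applied when $x_4$ arrives, because the whole list is then known and rules 1 and 2 do not depend on where $x_4$ goes.

\subsection{Upper Bound Result}
\begin{theorem}
On every instance of $P_3\,|\,SLA_4\,|\,C_{max}$, algorithm 3-$SLA_4$ has makespan at most $\frac{15}{11}\OPT$.
\end{theorem}
\begin{proof}
Let $R=T-x_1-x_2-x_3-x_4$. Every use of rule 1 has $S\le R$ and $p\le x_4$. Apply this to the last small job on each machine, if there is one. The final loads without $x_4$ then satisfy
\begin{align*}
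11(s_1+x_3)&\le5R+8x_4+11x_3\le5(R+x_4+3x_3)\le5T,\\
11(s_2+x_2)&\le4R+8x_4+11x_2=4(R+2x_4+2x_2)+3x_2\le4T+3x_2,\\
11(s_3+x_1)&\le2R+6x_4+11x_1=2(R+3x_4+x_1)+9x_1\le2T+9x_1.
\end{align*}
Each right side is at most $15\,\OPT$ by Lemma 1.

An optimal schedule has two of the four large jobs on one machine, so $x_4\le\frac12\OPT$. By Lemma 1, the machine that receives $x_4$ ends with a load of at most $\frac13T+\frac23x_4\le\frac43\OPT<\frac{15}{11}\OPT$. \qed
\end{proof}

Since the two models agree on non-decreasing lists, Theorems 5 and 6 give the following.

\begin{corollary}
On non-decreasing lists, the optimal CR for $P_3\,|\,LA_k\,|\,C_{max}$ is $\frac{15}{11}$ for every fixed $k\ge4$.
\end{corollary}

\section{Concluding Remarks}
The lower bounds of \cite{DM} are true and follow from a short padding argument. The same argument rules out the upper bounds claimed there: on two and three machines, no fixed lookahead improves on the CR of LS. This also settles the two questions in \cite{DM} about the three-machine gap and the lookahead needed to close it. The ratios $\frac43$ and $\frac{15}{11}$ are attained, with $k=1$ and $k=4$ respectively, once shorter jobs no longer use up the window.

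\medskip\noindent\textbf{Research Challenges}
\begin{itemize}
\item Can $\frac{16}{11}$ be attained on three machines with strong $1$-lookahead? We have neither proved nor refuted this.
\item What is the least $k$ for which strong $k$-lookahead gives $\frac{15}{11}$ on three machines? Theorem 6 shows that it is at most $4$.
\end{itemize}

\end{document}
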